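# Sharp Speed Limits Imposed by the Tolerance in the Shrinking Projection Method for Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinking projection method of Jantakarn and Kaewcharoen relaxes its $n$-th cut by a tolerance. We determine the cost of the tolerance $n^{-a}$ on a bounded set, for a strongly convex Bregman function with Lipschitz gradient and a starting point that is not a solution. If the mapping is a Bregman quasi-contraction, the Bregman error is at least $(1-o(1))n^{-a}$, whatever equilibrium problem is attached. In finite dimension it first falls below $\delta$ after $(1+o(1))\delta^{-1/a}$ steps, and the norm error of the last iterate is $O(n^{-a/2}+n^{-(a+2)/4}\sqrt{\log n})$. This order is attained in the plane by the mapping $x/3$ with an $\ell^1$ penalty, although the resolvent returns the exact solution from the second step on. For strongly monotone problems and Bregman quasi-nonexpansive mappings in finite dimension, the sharp worst-case order is $n^{-a/4}$.

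**MSC:** 47J25; 47H09; 65K15

**Keywords:** shrinking projection method; generalized mixed equilibrium problems; Bregman distance; lower bounds

## 1. Introduction

Let $C$ be a closed convex subset of a real reflexive Banach space $E$. Given $g:C\times C\to\mathbb R$, $\phi:C\to\mathbb R$ and $\psi:C\to E^*$, the generalized mixed equilibrium problem asks for $x\in C$ with
$$g(x,y)+\langle\psi(x),y-x\rangle+\phi(y)-\phi(x)\ge0\quad\forall y\in C.\tag{1.1}$$
We write $\Omega$ for the set of solutions that are also fixed points of a mapping $T:C\to C$.

In 2006, Kim and Xu [1] treated asymptotically nonexpansive mappings by adding a vanishing tolerance to the cuts of the hybrid method. In 2008, Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method, which keeps all earlier cuts. In 2016, Zhu and Huang [3] used both devices for equilibrium problems and Bregman totally quasi-asymptotically nonexpansive mappings.

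In 2023, Jantakarn and Kaewcharoen [4] extended that work to (1.1), using its resolvent $\mathrm{Res}$:
$$\begin{cases}x_1=u\in C,\qquad u_n=\mathrm{Res}(T^nx_n),\\ Y_n=\{z\in C:D_f(z,u_n)\le D_f(z,x_n)+\xi_n\},\\ Z_n=Y_1\cap\dots\cap Y_n,\qquad x_{n+1}=\mathrm{proj}^f_{Z_n}(u).\end{cases}\tag{1.2}$$
The tolerance is $\xi_n=v_n\sup_{v\in\Omega}\zeta(D_f(v,x_n))+\mu_n$. In an experiment with $Tx=x/3$ and $\mu_n=n^{-2}$, they report that the terms $\phi$ and $\psi$ lower the iteration count.

These papers give no rate of convergence. Recent work such as [5] also proves convergence under vanishing tolerances, and we know of no earlier sharp estimate of their cost. We ask how fast (1.2) can be, and whether a good resolvent can accelerate it. For $f=\frac12\|\cdot\|^2$, a bounded set $C\subset\mathbb R^d$ with $d\ge2$, $\Omega=\{\bar x\}$, $u\ne\bar x$ and $\xi_n=n^{-a}$, Table 1 gives the answer.

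**Table 1.** The error $\|x_n-\bar x\|$; here $\varepsilon>0$ is arbitrary.

| Problem | All but $O(\log N)$ of the steps $n\le N$ | Sharp order over all steps |
|---|---|---|
| $T$ a quasi-contraction, any resolvent, $a<2$ | $(\sqrt2\pm\varepsilon)n^{-a/2}$ | $n^{-a/2}$ |
| $T$ a quasi-contraction, any resolvent, $a\ge2$ | $(\sqrt2\pm\varepsilon)n^{-a/2}$ | $n^{-(a+2)/4}\sqrt{\log n}$ |
| $T$ quasi-nonexpansive, (1.1) strongly monotone | of order $n^{-a/2}$ | $n^{-a/4}$ |

Thus, for $Tx=x/3$, no resolvent improves even the leading constant of the iteration count. A resolvent can, however, worsen the order of the last-iterate error. In finite dimension this is possible exactly when $a\ge2$, so the exponent used in [4] is the critical one.

The lower bounds valid for every problem are elementary. The main work lies in Theorem 3.4 and the matching construction in Theorem 4.2. Separation of iterates by cuts and instability of the iterates are familiar from Kelley's cutting-plane method [6], [7, §3.3.2], and we use both ideas.

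## 2. Preliminaries

Throughout, $C$ is bounded, and $f:E\to\mathbb R$ is a coercive Legendre function that is totally convex on bounded sets. Its Bregman distance is $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, and
$$D_f(x,y)+D_f(y,z)-D_f(x,z)=\langle\nabla f(z)-\nabla f(y),x-y\rangle.\tag{2.1}$$

**Lemma 2.1** ([8]). *If $Z\subset C$ is nonempty, closed and convex, then $D_f(\cdot,u)$ has a unique minimizer $p=\mathrm{proj}^f_Z(u)$ on $Z$, and $D_f(z,p)+D_f(p,u)\le D_f(z,u)$ for all $z\in Z$.*

In particular, $D_f(x_n,u)$ is nondecreasing along (1.2).

As in [4], $\phi$ is convex and lower semicontinuous, and $\psi$ is continuous and monotone. The bifunction $g$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. The resolvent [9] sends $x$ to the unique $z\in C$ with
$$g(z,y)+\langle\psi(z)+\nabla f(z)-\nabla f(x),y-z\rangle+\phi(y)-\phi(z)\ge0\quad\forall y\in C.$$
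In [4], $\psi$ is evaluated at $x$ instead. Our estimates use only the conditions below, so they apply to either version whenever those conditions hold. Our examples have $\psi=0$.

Fix $\bar x\in\Omega$ with $\bar x\ne u$, and fix $a>0$. Put
$$e_n=\|x_n-\bar x\|,\qquad \mu_n=n^{-a},\qquad A_n(z)=D_f(z,u_n)-D_f(z,x_n)-\xi_n.$$
The function $A_n$ is affine with gradient $\nabla f(x_n)-\nabla f(u_n)$. We always assume
$$\mu_n\le\xi_n\to0\qquad\text{and}\qquad A_n(\bar x)<0\ \text{ for all }n.\tag{2.2}$$
The letters $c,K$ denote positive constants independent of $n$, which may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

**Definition 2.2.** We consider the following conditions, where $0<q<1$. The last three are required only for large $n$.

- **(F)** $D_f(x,y)\ge c\|x-y\|^2$ and $\|\nabla f(x)-\nabla f(y)\|\le K\|x-y\|$ on $C$.
- **(B)** $D_f(\bar x,u_n)\le KD_f(\bar x,x_n)$.
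- **(L)** $D_f(\bar x,u_n)\le qD_f(\bar x,x_n)$.
- **(G)** $D_f(\bar x,u_n)\le q^nD_f(\bar x,x_n)$.

Under (F), $D_f(x,y)\asymp\|x-y\|^2$, and $D_f(\cdot,u)$ is Lipschitz on $C$. Under (F) and (B), for large $n$,
$$\|\nabla f(x_n)-\nabla f(u_n)\|\le K\|x_n-u_n\|\le K'e_n.\tag{2.3}$$

**Remark 2.3.** Let $z=\mathrm{Res}(x)$. Adding the inequalities that define $z$ and $\bar x$ gives $\langle\nabla f(x)-\nabla f(z),z-\bar x\rangle\ge0$. By (2.1), $D_f(\bar x,z)\le D_f(\bar x,x)$. This has three consequences.

1. Suppose that $D_f(\bar x,T^nx)\le(1+v_n)D_f(\bar x,x)$ with $0\le v_n\to0$, and that $v_nD_f(\bar x,x_n)+\mu_n\le\xi_n\to0$. Then (2.2) and (B) hold.
2. Suppose also that (F) holds and (1.1) is *strongly monotone*, meaning that $g$ or $\psi$ is strongly monotone or $\phi$ is strongly convex. The pairing above is then at least $c\|z-\bar x\|^2$, so (L) holds.
3. If $T$ is a *Bregman quasi-contraction*, that is, $D_f(\bar x,Tx)\le qD_f(\bar x,x)$ on $C$, then (G) and $A_n(\bar x)<0$ hold for every resolvent.

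**Lemma 2.4.** *For each $n_0$ there is $d_0>0$ such that, for every $n$, either $e_n\ge d_0$ or $A_i(x_n)=0$ for some $n_0<i<n$. In particular, $x_n\ne\bar x$.*

*Proof.* Choose $d_0\le\|u-\bar x\|$ so that $A_1,\dots,A_{n_0}$ are negative within distance $d_0$ of $\bar x$. If $e_n<d_0$, then $x_n\ne u$. If also $A_i(x_n)<0$ for all $i<n$, a short move from $x_n$ towards $u$ stays in $Z_{n-1}$ and decreases $D_f(\cdot,u)$. This contradicts the definition of $x_n$. ∎

Finally, (2.1) and $D_f(\bar x,u_n)\le\langle\nabla f(u_n)-\nabla f(\bar x),u_n-\bar x\rangle$ give
$$\epsilon_n:=\sup_{z\in C}|D_f(z,u_n)-D_f(z,\bar x)|\le2\operatorname{diam}(C)\,\|\nabla f(u_n)-\nabla f(\bar x)\|.\tag{2.4}$$
Under (F) and (G), $\epsilon_n$ decays geometrically.

## 3. Main Results

We begin with lower bounds that hold in every dimension.

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.2), and assume (2.2).*

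1. *Under (F) and (B), $e_n\ge c\sqrt{\xi_n}$ for infinitely many $n$.*
2. *Under (F) and (L), $e_n\ge c\sqrt{\mu_n}$ for all $n$.*
3. *If $\epsilon_n=o(\mu_n)$, then $\liminf_n D_f(x_n,\bar x)/\mu_n\ge1$.*

*Proof.* (1) If $\{x_n\}$ is eventually constant, the claim follows from $x_n\ne\bar x$. Otherwise $x_n\notin Y_n$ infinitely often, and then $\xi_n<D_f(x_n,u_n)\le Ke_n^2$ by (2.3).

(2) Apply Lemma 2.4 with $n_0$ large. If $A_i(x_n)=0$ with $n_0<i<n$, then
$$\mu_n\le\xi_i=D_f(\bar x,u_i)-D_f(\bar x,x_i)+\langle\nabla f(x_i)-\nabla f(u_i),x_n-\bar x\rangle\le-ce_i^2+Ke_ie_n\le\frac{K^2}{4c}e_n^2.$$

(3) Given $0<\varepsilon<1$, choose $n_0$ with $\epsilon_i\le\varepsilon\mu_i$ for $i>n_0$. If $e_n\ge d_0$, total convexity bounds $D_f(x_n,\bar x)$ below by a positive constant. Otherwise, for some $n_0<i<n$,
$$D_f(x_n,\bar x)\ge D_f(x_n,u_i)-\epsilon_i\ge\xi_i-\epsilon_i\ge(1-\varepsilon)\mu_n.\qquad∎$$

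Part (3) applies under (F) and (G). It also applies under (G) when $E=L^p$, $1<p<\infty$, and $f=\frac1p\|\cdot\|^p$. Indeed, on bounded sets $D_f$ then dominates a power of the distance and $\nabla f$ is Hölder continuous.

In finite dimension the speed limit is met at almost every step.

**Theorem 3.2.** *Let $\dim E<\infty$. Assume (2.2), (F), (L) and $\xi_n=\mu_n+o(e_n^2)$. Then:*

1. *$e_n\le K\sqrt{\mu_n}$ for all but $O(\log N)$ indices $n\le N$;*
2. *$e_n=O(\mu_n^{1/4})$;*
3. *under (G), for each $\varepsilon>0$, $D_f(x_n,\bar x)\le(1+\varepsilon)\mu_n$ for all but $O(\log N)$ indices $n\le N$.*

*Proof.* **Step 1: We count the deep cuts.** Fix $\gamma>0$, and call a large index $n$ deep if $A_n(x_n)\ge\gamma e_n^2$. For $k>n$ we have $A_n(x_k)\le0$, so (2.3) gives $\|x_k-x_n\|\ge ce_n$. By comparison of volumes, each dyadic shell around $\bar x$ contains $x_n$ for a bounded number of deep indices $n$. By Theorem 3.1(2), the points $x_1,\dots,x_N$ meet $O(\log N)$ shells. Hence only $O(\log N)$ indices $n\le N$ are deep.

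**Step 2: We prove (1) and (3).** By (L) and (2.1),
$$ce_n^2\le D_f(\bar x,x_n)-D_f(\bar x,u_n)\le\langle\nabla f(x_n)-\nabla f(u_n),x_n-\bar x\rangle\le K\|x_n-u_n\|e_n.$$
Thus $A_n(x_n)=D_f(x_n,u_n)-\xi_n\ge ce_n^2-\mu_n$ for large $n$, and Step 1 gives (1).

Under (G), $A_n(x_n)\ge D_f(x_n,\bar x)-(1+o(1))\mu_n-o(e_n^2)$. Every large index violating (3) is therefore deep for a suitable $\gamma$.

**Step 3: We prove (2).** For large $n$, part (1) provides $k\in[n/2,n]$ with $e_k\le K\sqrt{\mu_n}$. By Lemma 2.1,
$$D_f(\bar x,x_n)\le D_f(\bar x,u)-D_f(x_n,u)\le D_f(\bar x,u)-D_f(x_k,u)\le Ke_k.\qquad∎$$

The condition on $\xi_n$ covers the tolerance of [4] when $\Omega=\{\bar x\}$, $v_n\to0$ and $\zeta(t)\le Kt$. Combining the third parts of the two theorems gives the iteration count.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2 and (G),*
$$\min\{n:D_f(x_n,\bar x)\le\delta\}=(1+o(1))\,\delta^{-1/a}\qquad(\delta\to0).$$

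The leading term does not depend on the resolvent, the contraction factor, the starting point or the dimension. We next bound the exceptional iterates under (G).

**Theorem 3.4.** *Assume (2.2), (F), (G) and $\xi_n=\mu_n=n^{-a}$.*

1. *If $\dim E<\infty$, then $e_n=O\big(n^{-a/2}+n^{-(a+2)/4}\sqrt{\log n}\big)$. If also $a<2$, then $D_f(x_n,\bar x)/\mu_n\to1$.*
2. *In any dimension, $e_n=O(n^{-a/2}+n^{-1/2})$. If $a<1$, then $D_f(x_n,\bar x)/\mu_n\to1$.*

*Proof.* **Step 1: We introduce a comparison path.** Let
$$B_n=\{z\in C:D_f(z,\bar x)\le\mu_n\},\qquad p_n=\mathrm{proj}^f_{B_n}(u),\qquad G_n=D_f(p_n,u)-D_f(x_n,u).$$
Choose $n_0\ge1$ so that $\epsilon_i\le\mu_i-\mu_{i+1}\le\mu_{i-1}-\mu_i$ for $i>n_0$. Then $B_n\subset Y_i$ for $n_0<i<n$. For large $n$ the same holds for $i\le n_0$, by (2.2). Thus $B_n\subset Z_{n-1}$, and Lemma 2.1 gives
$$c\|x_n-p_n\|^2\le G_n\le K\|x_n-p_n\|.\tag{3.1}$$

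For large $n$ we have $u\notin B_n$, while $\bar x$ is a Slater point. Hence $D_f(p_n,\bar x)=\mu_n$, and $p_n$ minimizes $D_f(\cdot,u)+\lambda_nD_f(\cdot,\bar x)$ on $C$ for some $\lambda_n>0$. This function is $(1+\lambda_n)f$ plus an affine function. Therefore, for $z\in C$,
$$\lambda_n\big(D_f(z,\bar x)-\mu_n\big)\ge D_f(p_n,u)-D_f(z,u)+(1+\lambda_n)D_f(z,p_n).\tag{3.2}$$
Taking $z=\bar x$ and then $z=p_{n-1}$ yields
$$\lambda_n\le K/\sqrt{\mu_n},\qquad D_f(p_n,u)-D_f(p_{n-1},u)\le K\sqrt{\mu_n}/n.\tag{3.3}$$

Let $n_0<i<k\le n$. Since $x_k\in Y_i$, we have $D_f(x_k,x_i)\ge D_f(x_k,\bar x)-\mu_{i-1}$. Using (3.2) and $D_f(x_k,u)\le D_f(x_n,u)$, we obtain
$$D_f(x_k,x_i)\ge D_f(x_k,p_n)+G_n/\lambda_n-(\mu_{i-1}-\mu_n).\tag{3.4}$$

**Step 2: We bound $G_n$ in finite dimension.** Put $L=\lceil M\log n\rceil$ and $\omega=\mu_{n-L-1}-\mu_n$, where $M$ is a constant to be chosen. Suppose that $G_n\ge2\lambda_n\omega$. Then (3.4) gives
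$$\|x_k-x_i\|\ge c\big(\|x_k-p_n\|+\sqrt\omega\big)\qquad(n-L\le i<k\le n).$$
The ball of radius $\sqrt\omega$ about $p_n$, and each dyadic shell outside it, contains a bounded number of these $L+1$ points. Since $\omega\ge\mu_{n-1}-\mu_n$, only $O(\log n)$ shells meet $C$. Thus $L+1\le K\log n$ with $K$ independent of $M$, which is impossible for $M>K$. Fixing such an $M$, we conclude that
$$G_n<2\lambda_n\omega=O\big(\sqrt{\mu_n}\,(\log n)/n\big).\tag{3.5}$$

**Step 3: We bound $G_n$ in any dimension.** By Lemma 2.1 and (3.3),
$$D_f(x_n,x_{n-1})\le G_{n-1}-G_n+K\sqrt{\mu_n}/n.$$
Combine this with (3.1), (3.3) and the case $k=n$, $i=n-1$ of (3.4):
$$G_n+cG_n^2+c\sqrt{\mu_n}\,G_n\le G_{n-1}+K\sqrt{\mu_n}/n.$$
For $M\ge\max\{2/c,K/c\}$, it follows that $G_{n-1}\le M/(n-1)$ implies $G_n\le M/n$. Hence $G_n=O(1/n)$.

**Step 4: We conclude.** Since $\|p_n-\bar x\|\asymp\sqrt{\mu_n}$, (3.1) gives $e_n\le K(\sqrt{\mu_n}+\sqrt{G_n})$. By (2.1),
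$$D_f(x_n,\bar x)=\mu_n+O\big(\sqrt{\mu_nG_n}+G_n\big).$$
In each of the stated ranges of $a$, $G_n=o(\mu_n)$. ∎

We do not know whether the term $n^{-1/2}$ in part (2) is sharp.

## 4. Examples

We now show that Theorems 3.4(1) and 3.2(2) cannot be improved. We take
$$E=\mathbb R^2,\qquad f=\tfrac12\|\cdot\|^2,\qquad g=0,\qquad\psi=0,\qquad\xi_n=n^{-a},\qquad\bar x=0.$$
The first example keeps the mapping of [4, Example 4.1] but changes its equilibrium data. With the data printed there, the origin does not solve (1.1), since $y+y^2<0$ for $-1<y<0$.

In both constructions we normalize $u=(1,0)$, write points as $(h,w)$, and call $\{w=0\}$ the axis. After this normalization, twice the tolerance is $\rho_n^2$, where $\rho_n$ is a constant multiple of $n^{-a/2}$. Put
$$\Delta_n=\rho_n-\rho_{n+1}\asymp\rho_n/n,\qquad r_n=\|x_n\|.$$
When $u_n=0$, the $n$-th cut is
$$\langle z,x_n/r_n\rangle\le b_n,\qquad b_n=\frac{r_n^2+\rho_n^2}{2r_n}=\rho_n+\frac{(r_n-\rho_n)^2}{2r_n}.\tag{4.1}$$

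**Lemma 4.1.** *(1) Suppose that some iterate lies on the positive axis and $u_k=0$ from that step on. Then the later iterates lie on the axis, $r_k$ is eventually strictly decreasing, and $r_k=\rho_k+O(\Delta_k)$.*

*(2) Suppose that the $n$-th cut is $\langle z,\nu\rangle\le b$, where $\nu=(\cos\alpha,-\sin\alpha)$, $0<\alpha<\pi/2$ and $\rho_n\le b<\cos\alpha$. Put $\nu^\perp=(\sin\alpha,\cos\alpha)$ and*
$$S=\{b\nu+s\nu^\perp:\ b\tan\alpha\le s\le\sin\alpha\}\subset[b,b+\alpha^2]\times[0,\alpha].\tag{4.2}$$
*Assume that $S\subset Z_{n-1}$ and that $u_k=0$ during the following steps. Define*
$$s_1=\sin\alpha,\qquad s_{j+1}=\frac{s_j}2-\frac{P_j}{2s_j},\qquad P_j=b^2-\rho_{n+j}^2>0.\tag{4.3}$$
*As long as $s_1,\dots,s_j\ge b\tan\alpha$, we have $x_{n+j}=b\nu+s_j\nu^\perp$, and $Z_{n+j}\cap S$ is the part of $S$ where $s\le s_{j+1}$.*

The segment $S$ runs from the axis to the foot of the perpendicular from $u$ to the cutting line. We also use the mirror image of (2).

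*Proof.* (1) We have $r_{k+1}=\min\{r_k,b_k\}$. Eventually $r_k>\rho_k$. From then on $\rho_k\le r_{k+1}<r_k$ and $r_{k+1}-\rho_{k+1}\le\frac12(r_k-\rho_k)+\Delta_k$, which gives the claim.

(2) The foot lies in $Z_n$, so it is $x_{n+1}$. Suppose that $x_{n+j}=b\nu+s_j\nu^\perp$. On the line containing $S$, the new cut (4.1) reads $s\le s_{j+1}$. If $s_{j+1}\ge b\tan\alpha$, then $y=b\nu+s_{j+1}\nu^\perp$ lies in $Z_{n+j}$, and
$$u-y=(\cos\alpha-b-\lambda b)\nu+\lambda x_{n+j},\qquad0\le\lambda=\frac{\sin\alpha-s_{j+1}}{s_j}\le\frac{\cos\alpha-b}{b}.$$
Thus $u-y$ is a nonnegative combination of the normals of two cuts active at $y$. Hence $y=x_{n+j+1}$. ∎

**Theorem 4.2.** *Let $a\ge2$, $C=\{x:\|x\|\le9\}$, $Tx=x/3$ and $\phi(x)=\|x\|_1$. Then $u_n=0$ for all $n\ge2$. Nevertheless, there are starting points arbitrarily close to $(9,0)$ for which*
$$\limsup_{n\to\infty}\frac{\|x_n\|}{n^{-(a+2)/4}\sqrt{\log n}}>0.$$
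*If $\phi$ is replaced by $0$, then $\|x_n\|=(\sqrt2+o(1))n^{-a/2}$ for every starting point $u\ne0$.*

The construction uses two excursions from the axis. The first lasts about $\log n$ steps, during which the tolerance falls while the iterates gain almost nothing along the axis. The second turns this lag into one long sideways step.

*Proof.* For $\phi=0$, both $x_n$ and $p_n$ lie on the segment $[0,u]$. Hence $\|x_n-p_n\|\le KG_n$, and (3.5) proves the last assertion.

For $\phi=\|\cdot\|_1$, the resolvent is soft thresholding at level $1$. Since $\|T^nx\|\le1$ for $n\ge2$, we get $u_n=0$. Take $u=9(\cos\tau,\sin\tau)$ with $0\le\tau\le\frac14$, so that $u_1=(3\cos\tau-1,0)$.

Rotate and rescale so that $u=(1,0)$. Then $\rho_n=\frac{\sqrt2}9n^{-a/2}$ and $\|u_1\|\le\frac29$, and $u_1$ is on the axis only for $\tau=0$. The set $Y_1$ contains the disc of radius $\frac13>\rho_1$ about $0$. By (4.1),
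$$Z_n\supset\{z:\|z\|\le\rho_n\},\qquad r_{n+1}\ge\rho_n.\tag{4.4}$$
Each $x_n$ is continuous in $\tau$. This follows by induction, because the finitely many constraints vary continuously and hold strictly at $0$.

Let $\alpha_n\ge0$ be the angle between $x_n$ and $u$, and put $\eta_n=\rho_n^{1/4}\Delta_n^{1/2}$. Call $x_n$ *low* if $r_n\le(1+n^{-2/3})\rho_n$. In that case
$$\rho_n\le b_n\le\rho_n+o(\Delta_n).$$
Call a compact parameter interval $I$ *$n$-full* if $x_n$ is low throughout $I$ and $\alpha_n(I)=[0,\eta_n]$.

All estimates below are for large $n$ and are uniform in $\tau$. We repeatedly use the following fact: if the range of a continuous function on an interval contains a compact interval, then the function maps some compact subinterval exactly onto it.

**Step 1: Full intervals exist and persist.** Let $x_n$ be low with $\alpha_n\le2\rho_n\eta_n$. The foot of the perpendicular from $u$ to the $n$-th cutting line has norm
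$$(b_n^2+\sin^2\alpha_n)^{1/2}=\rho_n+o(\Delta_n)<\rho_{n-1}.$$
By (4.4), this foot is $x_{n+1}$. It is low, and
$$\alpha_{n+1}=\arctan(\sin\alpha_n/b_n)-\alpha_n=(1+o(1))\alpha_n/\rho_n.\tag{4.5}$$
Consequently, if $x_n$ is low on $I$ and $\alpha_n(I)\supset[0,2\rho_n\eta_n]$, then $I$ contains an $(n+1)$-full interval. In particular, this holds for every $n$-full interval.

For $\tau=0$ the iterates lie on the axis. Their norms decrease strictly, because $r_2=79/126$ and $r_n>\rho_n$. Fix a large $N$. By Lemma 4.1(1) and continuity, there are arbitrarily small $\tau_0>0$ such that, on $[0,\tau_0]$, the point $x_N$ is low and only the latest cut is active at each of $x_2,\dots,x_N$.

For $\tau=\tau_0$, the point $x_2=u-\lambda(u-u_1)$ is off the axis. So is each subsequent $x_{k+1}=u-\lambda_k'x_k$ up to $x_N$, since $\lambda,\lambda_k'>0$. Thus $\alpha_N(\tau_0)>0$, while $\alpha_n(0)=0$ for all $n$. By (4.5), the maximum of $\alpha_n$ on $[0,\tau_0]$ at least doubles at each step until it exceeds $2\rho_n\eta_n$, and the iterates stay low until then. Hence $[0,\tau_0]$ contains a full interval.

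**Step 2: We control the end of an excursion.** Write $\rho=\rho_n$, $\Delta=\Delta_n$ and $\ell=\log n$. We claim that there is a constant $\kappa>1$ with the following property. Suppose that, throughout an interval $I$, the point $x_n$ is low and its segment $S$ from (4.2) lies in $Z_{n-1}$. Suppose also that
$$\alpha_n(I)=[\alpha_*/\kappa,\alpha_*]\subset[\rho^{1/3}\sqrt\Delta,\ \ell\sqrt\Delta].$$
Then there are $n'$ with $n'-n\asymp\ell$ and a compact subinterval $I'$ on which $x_{n+1},\dots,x_{n'}\in S$, the point $x_{n'}$ is low, and $\alpha_{n'}(I')=[0,\ell\sqrt\Delta]$.

After a reflection, $x_n$ lies below the axis throughout $I$. Use (4.3) with $\alpha=\alpha_n$ and $b=b_n$. Let $J=J(\tau)$ be the largest $j$ such that $s_1,\dots,s_j>b\tan\alpha$. Since $s_{j+1}\le s_j/2$, we have $2^{J-1}\le1/b$, so $J=O(\ell)$.

Put $\sigma=\sqrt{\ell\rho\Delta}$. For $j\le J$ we have $P_j\asymp j\rho\Delta$, so $P_j\le K_1\sigma^2$. Also $b\tan\alpha=o(\sigma)$. The inequality $s_{J+1}\le b\tan\alpha$ therefore gives $s_J=O(\sigma)$. Squaring (4.3) gives
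$$s_{j+1}^2+K_1\sigma^2\ge\tfrac14(s_j^2+K_1\sigma^2).$$
Hence $2^J\ge c\alpha/\sigma\ge c\rho^{-1/6}\ell^{-1/2}$, and so $J\asymp\ell$. On the other hand, $s_J>0$ implies
$$2^{2-J}\alpha\ge s_{J-1}>\sqrt{P_{J-1}}\ge c\sigma.\tag{4.6}$$
Thus $2^J\asymp\alpha/\sigma$, with constants independent of $\kappa$.

If $\kappa$ is large enough, there are therefore $\tau_1,\tau_2\in I$ with $J(\tau_1)\ge J(\tau_2)+2$. Set $j=J(\tau_1)-1$ and $n'=n+j$. Move from $\tau_1$ towards $\tau_2$, and let $\tau_*$ be the first parameter at which the open condition $J\ge j$ fails. Before $\tau_*$ we have $s_i\ge2b\tan\alpha$ for $i<j$. By continuity, $s_j=b\tan\alpha$ at $\tau_*$.

Lemma 4.1(2) now applies on the closed interval between $\tau_1$ and $\tau_*$, and gives
$$\alpha_{n'}=\arctan(s_j/b)-\alpha.$$
This vanishes at $\tau_*$. By (4.6), at $\tau_1$ it is at least $c\sigma/\rho-\alpha>\ell\sqrt\Delta$. Choose $I'$ within this interval so that $\alpha_{n'}(I')=[0,\ell\sqrt\Delta]$. On $I'$,
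$$r_{n'}=b/\cos(\alpha+\alpha_{n'})=\rho+o(\Delta)=(1+O(\ell/n))\rho_{n'}.$$
So $x_{n'}$ is low, and the claim is proved.

**Step 3: We make room for two excursions.** Start from an $m$-full interval with $m$ large. By Step 1, for every $n>m$ it contains an $n$-full interval on which $\alpha_k\le\eta_k$ for $m\le k\le n$. Take $n$ so large that the box
$$Q=[0,\rho+\Delta/2]\times[-\ell\sqrt\Delta,\ell\sqrt\Delta]$$
lies in the disc of radius $\rho_m$. Then $Q\subset Z_{m-1}$ by (4.4).

The sequences $\Delta_k$ and $\sqrt{\Delta_k}\log k$ are eventually decreasing. Hence, for $m\le k<n$ and $z\in Q$,
$$\langle z,x_k/r_k\rangle\le\rho_{k+1}+\Delta_k/2+\rho_k^{1/4}\Delta_k\log k\le\rho_k\le b_k.$$
Thus $Q\subset Z_{n-1}$.

**Step 4: We produce one large error.** Restrict the parameter so that $\alpha_n$ ranges over $[\eta_n/\kappa,\eta_n]$, and reflect so that $x_n$ lies below the axis. By (4.2), $S\subset Q$. Step 2 provides $n'$ and $I'$. Put
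$$\beta=\sqrt{(\rho_n-\rho_{n'})/2}\asymp\sqrt{\ell\Delta},$$
and restrict further so that $\alpha_{n'}$ ranges over $[\beta/\kappa,\beta]$. Now $x_{n'}$ lies above the axis. The points of its segment $S'$ satisfy
$$0\le h\le b_{n'}+\beta^2\le\rho-\Delta,\qquad-\beta\le w\le0.$$
We check that $S'\subset Z_{n'-1}$.

- We have $S'\subset Q\subset Z_{n-1}$.
- We have $S'\subset Y_n$, because $h+\alpha_n|w|\le\rho-\Delta+\eta_n\beta\le\rho\le b_n$.
- For $n<k<n'$, the normal $x_k\in S$ has nonnegative coordinates. Both coordinates of any point of $S'$ are at most those of $x_{n'}\in Y_k$. Hence $S'\subset Y_k$.

By Lemma 4.1(2),
$$\|x_{n'+1}\|\ge\sin(\beta/\kappa)\ge c\sqrt{\ell\Delta}\asymp n^{-(a+2)/4}\sqrt{\log n}.\tag{4.7}$$
Moreover, Step 2 applies at time $n'$. It yields an index $n''>n'$ and a subinterval on which $x_{n''}$ is low and the range of $\alpha_{n''}$ contains $[0,\eta_{n''}]$. We thus obtain an $n''$-full interval on which (4.7) holds.

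**Step 5: We repeat.** Iterating Steps 3 and 4 gives nested compact intervals. For a parameter in their intersection, (4.7) holds infinitely often with the same $c$, and $n'/n\to1$. ∎

For $a=2$, the penalty therefore changes the error from $(\sqrt2+o(1))/n$ to one of order $\sqrt{\log n}/n$ along a subsequence. For $a>2$ it costs a power of $n$. Without geometric contraction of the powers of $T$, the loss can be larger.

**Theorem 4.3.** *Let $a>0$, $C=\{(h,w):h^2+w^2\le1,\ w\ge0\}$, $u=(1,0)$ and $\phi=\frac12\|\cdot\|^2$. There is a continuous, uniformly asymptotically regular mapping $T:C\to C$, with $T0=0$ and $\|Tx\|<\|x\|$ for $x\ne0$, such that $\limsup_n n^{a/4}\|x_n\|>0$.*

*Proof.* Here $\mathrm{Res}(y)=y/2$ and $\rho_n=\sqrt2\,n^{-a/2}$. We first prescribe the run in stages, taking $u_k=0$ unless stated otherwise. We then define $T$.

**Step 1: We describe one stage.** Suppose that the current iterate is on the axis. By Lemma 4.1(1), we may wait until an arbitrarily large time $m$ at which
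$$x_m=(r,0),\qquad r=(1+o(1))\rho_m,\qquad r<r_{m-1}.$$
Let $n$ be the last index with $\rho_n\ge2r/3$, and put $\alpha=\sqrt r/4$. Choose points $y_0=x_m,y_1,\dots,y_{n-1}$ on the positive axis with strictly decreasing norms in $(0.9r,r]$. Put $y_n=(0,2r\tan\alpha)$, and prescribe $u_k=y_k/2$ for $m\le k\le n$.

For $m\le k<n$ we have $\|x_m-u_k\|\le0.55r\le\rho_k$. Hence $x_m=\dots=x_n$. The $n$-th cut has the form in Lemma 4.1(2), with
$$b=\frac{(r^2-r^2\tan^2\alpha+\rho_n^2)\cos\alpha}{2r}=\Big(\frac{13}{18}+o(1)\Big)r>\rho_n.$$
Its segment $S$ lies in $C\cap\{h<0.8r\}$. Apart from finitely many cuts made in earlier stages, all previous cuts have the form $h\le\text{const}$ and contain $x_m$. The exceptional cuts hold strictly at $0$, and $S$ shrinks to $0$ as $m\to\infty$. So $S\subset Z_{n-1}$ for large $m$, and
$$\|x_{n+1}\|\ge\sin\alpha\ge c\,n^{-a/4}.$$

The iterates now move along $S$ until $s_{j+1}<b\tan\alpha$. The cut made at that step has a normal with nonnegative coordinates, and it meets the axis at a point $y$ between $0$ and the end of $S$. The point $y$ satisfies all earlier cuts by convexity. Every point of $C$ satisfying the new cut has first coordinate at most that of $y$. Hence $y$ is the next iterate, and another stage can begin.

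**Step 2: We define $T$.** In a given stage, the iterates before time $m$ have norm greater than $r$, because their distance from $u$ is less than $1-r$. The iterates after time $n$ have $h<0.8r$.

We may therefore choose closed discs about $y_0,\dots,y_{n-1}$, pairwise disjoint over all stages, that contain no iterate other than $x_m$. We also require $\|x\|>\|y_{j+1}\|$ on the disc about $y_j$. On that disc set $Tx=\chi_j(x)y_{j+1}$, where $\chi_j$ is continuous, takes values in $[0,1]$, equals $1$ at $y_j$ and vanishes on the boundary. Elsewhere in $C$ set $Tx=0$.

The discs accumulate only at $0$, and $\|Tx\|<\|x\|$ for $x\ne0$. Hence $T$ is continuous. By compactness $\|T^kx\|$ decreases to $0$ for each $x$, and by Dini's theorem it does so uniformly. Thus $\sup_{x\in C}\|T^{k+1}x-T^kx\|\to0$. Finally, $T^kx_k/2$ is the prescribed $u_k$ at every step. ∎
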